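# ONE EXCHANGE SUFFICES: A SHORT PROOF OF GRADIENT SUBSPACE COVERAGE IN GRABLORA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GrabLoRA fine-tunes a model while tracking the left and right subspaces of its gradient. Its main theorem bounds the part of the population gradient that the tracked subspaces miss. The original proof turns the tracking objective into an eigenvalue problem and then cites the Davis–Kahan theorem. We prove the same bound, with the same constant and for every rank, directly from the objective. We replace the worst direction of the estimated subspace by its partner in the true subspace. This exchange cannot improve the objective, and the tracking bound follows by Cauchy–Schwarz. The proof uses one pair of singular vectors and no perturbation theorem. We also give a short proof of the accompanying descent theorem.

## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2021) makes fine-tuning cheaper by restricting weight updates to low rank. The useful gradient directions move during training, so GrabLoRA (Anonymous, 2027) re-estimates them periodically, balancing new gradients against the previous estimate. Its central guarantee is the coverage theorem (Theorem 5.2 there), from which its descent guarantee follows.

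The proof of that theorem, however, is indirect. Ky Fan's principle identifies the estimate as a leading eigenspace. An alignment lemma does the same for the true subspace, and a spectral decomposition gives the eigengap. The main estimate is then quoted as a Davis–Kahan bound, whose usual proof needs both a Sylvester equation and Weyl's inequality. Yet the estimator is defined by a minimization, and no eigenvector appears in the theorem. We therefore ask: *Is minimality enough to prove coverage directly?* And if so,

*Which competitor should the minimizer be compared with?*

The obvious competitor is the true subspace. That comparison mixes all $r$ principal angles and loses a factor of order $\sqrt r$. We use a competitor that corrects only the largest angle, so that the other $r-1$ directions cancel exactly.

**Roadmap and contributions.**

- **Exchange argument.** After recalling the setting (Section 3), we reduce the tracking problem to one inequality between two unit vectors (Section 4).
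- **Coverage and convergence.** We obtain the coverage theorem at full strength, and the descent theorem for a wider range of step sizes (Section 5). Appendix A.1 contains the whole coverage proof.
- **Role of the assumptions.** The original proof uses a condition on the noise that its theorem statement leaves implicit. We show that it cannot be omitted, and quantify the cost when it fails (Section 6).

## 2 RELATED WORK

**Spectral perturbation.** The inequality behind coverage is $\sin\theta_{\max}\le 2\varepsilon/\gamma$, for a perturbation of spectral norm $\varepsilon$ and a population eigengap $\gamma$. It is well known. The standard derivation combines the $\sin\Theta$ theorem of Davis & Kahan (1970) with Weyl's inequality; see Chen et al. (2021, Section 2.3), Duchi et al. (2022, Theorem 2.1) and El Hanchi et al. (2025, Lemma 8). Yu et al. (2015) give a Frobenius-norm variant. The $\sin2\Theta$ theorem gives a sharper bound, but needs a further argument to keep the angle below $\pi/4$ (Seelmann, 2013). Our proof never locates an eigenvalue of the perturbed matrix.

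**Variational arguments.** The closest work is that of Vu & Lei (2012; 2013), who combine optimality of the estimate with curvature of the population objective. We take this strategy from them. For $r=1$, our tracking proof is the known argument of this kind (Vu & Lei, 2012, Section 3.2; Rigollet & Hütter, 2023). For general $r$, their variational $\sin\Theta$ theorem (Vu & Lei, 2013, Corollary 4.1) controls the Frobenius norm and does not give the rank-free bound needed here. Our addition is the exchange, which makes the rank-one argument work for every rank. We have not found this step in the literature.

**Subspace geometry.** Obtaining principal vectors from singular vectors is classical (Björck & Golub, 1973). Working in the plane of an extremal principal pair is also an old idea, which we recall from Davis (1963). The factorization of the uncovered gradient is essentially the one in Anonymous (2027), and similar tangent-space estimates are standard in low-rank recovery (Wei et al., 2016). We claim no novelty for these ingredients.

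## 3 PRINCIPAL ANGLES IN GRABLORA

**Review of GrabLoRA.** Fix $1\le r<\min\{p,q\}$. A *projector* means an orthogonal projector of rank $r$. At step $t$, the method has gradient samples $Y_{t,1},\dots,Y_{t,n_t}\in\mathbb R^{p\times q}$, previous estimates $\widehat P^U_{t-1},\widehat P^V_{t-1}$, and weights $\kappa_U,\kappa_V\ge0$. It chooses projectors $\widehat P^U_t,\widehat P^V_t$ by minimizing

$$
J(Q^U,Q^V)=\sum_{i=1}^{n_t}\|Y_{t,i}-Q^UY_{t,i}Q^V\|_F^2+\frac{\kappa_U}{2}\|Q^U-\widehat P^U_{t-1}\|_F^2+\frac{\kappa_V}{2}\|Q^V-\widehat P^V_{t-1}\|_F^2. \tag{1}
$$

**The worst pair of directions.** Let $P=UU^\top$ and $\widehat P=\widehat U\widehat U^\top$ be projectors, where $U$ and $\widehat U$ have orthonormal columns. Let $c$ be the smallest singular value of the $r\times r$ matrix $U^\top\widehat U$, with unit left and right singular vectors $a$ and $b$. The unit vectors $x=Ua$ and $y=\widehat Ub$ satisfy

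$$
Py=cx,\qquad \widehat Px=cy,\qquad \|\widehat P-P\|_2=\sqrt{1-c^2}. \tag{2}
$$

The first two identities are the singular vector equations. The third is the usual formula $\|\widehat P-P\|_2=\sin\theta_{\max}$, which the original paper includes in its definition of the tracking error. We verify it at the end of Appendix A.1.

## 4 METHOD

**One exchange.** We remove $y$ from the estimated subspace and insert $x$:

$$
Q=\widehat P-yy^\top+xx^\top. \tag{3}
$$

By Equation 2, $(\widehat P-yy^\top)x=cy-cy=0$. Thus $x$ is orthogonal to the $r-1$ directions that remain, and $Q$ is again a projector. This holds even when $c=0$.

**Quadratic gain against linear error.** Let $e$ be the sine of the angle between $x$ and $y$. The exchange improves the population objective by at least $\gamma e^2$, where $\gamma$ is the separation between signal and noise. A perturbation of norm $\varepsilon$ changes this improvement by at most $2\varepsilon e$. The empirical objective cannot improve, so $\gamma e^2\le2\varepsilon e$. This is the tracking bound.

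## 5 THEORY

We now state the model and the two theorems. Write $\mathbb E_t$ for expectation given the information available before the batch at step $t$.

**Assumption 5.1 (Model).**

1. The samples are $Y_{t,i}=G_t+E_{t,i}$, where the $E_{t,i}$ have a common conditional law with mean zero and finite second moments. The population gradient satisfies $G_t=P^U_tG_tP^V_t\ne0$ for projectors $P^U_t=U_tU_t^\top$ and $P^V_t=V_tV_t^\top$.
2. The noise is subspace-preserving: $\Omega^U_t=\mathbb E_t[E_{t,i}P^V_tE_{t,i}^\top]$ satisfies $(I-P^U_t)\Omega^U_tP^U_t=0$, and likewise for $V$.
3. Each of $\widehat P^U_t,\widehat P^V_t$ minimizes $J$ when the other is held fixed. Any joint minimizer qualifies.

This is the setting of Anonymous (2027, Appendices A.2 and B.2). Item 2 is not repeated in the theorem statement there, but it is named in Definition B.6 and used for the zero blocks of Equation B.7. It holds for white noise, where $\Omega^U_t$ is a multiple of the identity.

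**Notation.** Put $\bar\kappa_U=\kappa_U/n_t$ and $C_t=U_t^\top G_tV_t$. Let $U_{t,\perp}$ be an orthonormal basis of $\ker P^U_t$. The population and empirical operators are

$$
A^U_t=\mathbb E_t[Y_{t,i}P^V_tY_{t,i}^\top]=G_tG_t^\top+\Omega^U_t,\qquad \widehat A^U_t=\frac1{n_t}\sum_iY_{t,i}\widehat P^V_tY_{t,i}^\top .
$$

The tracking error, drift, perturbation and separation are

$$
e^U_t=\|\widehat P^U_t-P^U_t\|_2,\qquad \delta^U_t=\|P^U_t-P^U_{t-1}\|_2,\qquad \xi^U_t=\|\widehat A^U_t-A^U_t\|_2,
$$

$$
\Delta^U_t=\lambda_{\min}(C_tC_t^\top+U_t^\top\Omega^U_tU_t)-\lambda_{\max}(U_{t,\perp}^\top\Omega^U_tU_{t,\perp}).
$$

The two matrices in $\Delta^U_t$ are $U_t^\top A^U_tU_t$ and $U_{t,\perp}^\top A^U_tU_{t,\perp}$. So this definition and item 2 say that, for unit vectors $x\in\operatorname{range}P^U_t$ and $z\in\ker P^U_t$,

$$
x^\top A^U_tx-z^\top A^U_tz\ge\Delta^U_t,\qquad x^\top A^U_tz=0. \tag{4}
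$$

Transposing the samples gives the corresponding quantities for $V$. The covered gradient is $\widehat G_t=\widehat P^U_tG_t+G_t\widehat P^V_t-\widehat P^U_tG_t\widehat P^V_t$.

**Theorem 5.2 (Coverage).** *Under Assumption 5.1, if $\Delta^U_t+\bar\kappa_U>0$ and $\Delta^V_t+\bar\kappa_V>0$, then*

$$
\frac{\|G_t-\widehat G_t\|_F}{\|G_t\|_F}\le e^U_te^V_t\le\frac{4\,[\xi^U_t+\bar\kappa_U(e^U_{t-1}+\delta^U_t)]\,[\xi^V_t+\bar\kappa_V(e^V_{t-1}+\delta^V_t)]}{(\Delta^U_t+\bar\kappa_U)(\Delta^V_t+\bar\kappa_V)}.
$$

Appendix A.1 gives the proof. The original theorem assumes $\Delta_t>0$ and $\xi_t+\bar\kappa(e_{t-1}+\delta_t)<\frac12(\Delta_t+\bar\kappa)$ on both sides, so it is contained in this one. Our proof never uses the smallness condition. Removing it saves a step but adds no information, since $e_t\le1$ always.

For descent we use the idealized update of Anonymous (2027, Appendix B.3). Its coefficients are those of the population core:

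$$
\widehat P^U_tG_t\widehat P^V_t=\sum_{k=1}^rB_k,\qquad B_k=\hat\mu_{t,k}\hat u_{t,k}\hat v_{t,k}^\top,
$$

where $(\hat u_{t,k})_k$ and $(\hat v_{t,k})_k$ are orthonormal bases of the tracked subspaces. Let $B_0=\widehat G_t-\widehat P^U_tG_t\widehat P^V_t$ be the sum of the two tangent strips. The update is $W_{t+1}=W_t+\eta\sum_{k=0}^rd_{t,k}B_k$, with $d_{t,0}=1$ and $0<d_-\le d_{t,k}\le d_+$ for $0\le k\le r$.

**Theorem 5.3 (Convergence).** *Let the population loss $\mathcal L$ be $L$-smooth, with $G_t=-\nabla\mathcal L(W_t)$ as in Assumption 5.1. If $0<\eta\le1/(Ld_+)$, then*

$$
\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac{\eta d_-}{2}\big[1-(e^U_te^V_t)^2\big]\|\nabla\mathcal L(W_t)\|_F^2 .
$$

Appendix A.2 gives the proof, in which each orthogonal piece of the update contributes its own decrease. The range of step sizes contains the original range $\eta\le d_-[1-(e^U_te^V_t)^2]/(Ld_+^2)$.

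## 6 DISCUSSION

Minimality is enough to prove coverage, provided the competitor differs from the minimizer in a single direction. Table 1 compares the available routes to the tracking bound.

| Route | Ingredients beyond principal angles | Bound on $e$ |
|---|---|---|
| Spectral, as in the original proof | Ky Fan's principle, identification of the population eigenspace and gap, Weyl's inequality, a Sylvester estimate | $2\varepsilon/\gamma$ |
| Comparison with the true subspace | Curvature lemma, a trace inequality | order $\sqrt r\,\varepsilon/\gamma$ |
| One exchange | Cauchy–Schwarz | $2\varepsilon/\gamma$ |

Table 1: Routes from the objective to a tracking bound, with $\varepsilon=\xi_t+\bar\kappa(e_{t-1}+\delta_t)$ and $\gamma=\Delta_t+\bar\kappa$.

**Ablations.** Exchanging all $r$ directions at once gives $\gamma\sum_k\sin^2\theta_k\le2\varepsilon\sum_k\sin\theta_k$. This allows the largest sine to be $(1+\sqrt r)\varepsilon/\gamma$ when the others equal $\varepsilon/\gamma$, so the single exchange is what removes the rank. Omitting item 2 of Assumption 5.1 makes the theorem false, even under the original smallness condition (Appendix B.1). The same proof then gives a corrected bound with one extra term, and it also tolerates inexact minimization (Appendix B.2).

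**Limitations and future work.** The contribution is a simpler proof of a known inequality. As in the original paper, coverage concerns steps at which the subspaces are refreshed, and descent concerns the idealized update. Bounding $\xi_t$ from a sampling model and analyzing the update with momentum are separate problems.

## A PROOF

### A.1 COVERAGE

*Proof of Theorem 5.2.* Since $P^U_tG_t=G_t=G_tP^V_t$, expanding the product shows that

$$
G_t-\widehat G_t=(P^U_t-\widehat P^U_t)\,G_t\,(P^V_t-\widehat P^V_t).
$$

This gives the first inequality.

For the second, consider the left subspace and drop the indices $U$ and $t$. Define the symmetric matrices

$$
M=A+\bar\kappa P,\qquad \widehat M=\widehat A+\bar\kappa\widehat P_{t-1},\qquad N=\widehat M-M.
$$

The triangle inequality gives $\|N\|_2\le\xi+\bar\kappa(e_{t-1}+\delta)$. It suffices to prove $(\Delta+\bar\kappa)e\le2\|N\|_2$, since the same argument applies to $V$ and the two bounds multiply. We may assume $e>0$.

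Expanding the squares in Equation 1 gives $J(Q,\widehat P^V)=\text{const}-n\operatorname{tr}(Q\widehat M)$ for every projector $Q$. Take $x,y$ as in Equation 2, and compare the minimizer $\widehat P$ with the projector $Q=\widehat P-yy^\top+xx^\top$ of Equation 3. This yields

$$
x^\top\widehat Mx\le y^\top\widehat My. \tag{A.1}
$$

By Equation 2, $y=cx+ez$ for a unit vector $z\in\ker P$, and $c^2+e^2=1$. Therefore

$$
\begin{aligned}
(\Delta+\bar\kappa)\,e^2
&\le e^2\,(x^\top Mx-z^\top Mz) &&\text{by Equation 4}\\
&=x^\top Mx-y^\top My &&\text{since }x^\top Mz=0\\
&\le y^\top Ny-x^\top Nx &&\text{by Equation A.1}\\
&=(y-x)^\top N(y+x)\;\le\;2e\,\|N\|_2 .
\end{aligned} \tag{A.2}
$$

The last step uses $\|y-x\|\,\|y+x\|=\sqrt{(2-2c)(2+2c)}=2e$. Dividing by $e$ completes the proof. $\square$

*The standard identity in Equation 2.* Put $s=\sqrt{1-c^2}$. By the choice of $c$, a unit vector in either subspace has a projection of length at least $c$ onto the other. Hence $(I-\widehat P)P$ and $(I-P)\widehat P$ have norm at most $s$, as does the transpose $\widehat P(I-P)$. For every $w$, Pythagoras gives

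$$
\|(\widehat P-P)w\|^2=\|\widehat P(I-P)w\|^2+\|(I-\widehat P)Pw\|^2\le s^2\|(I-P)w\|^2+s^2\|Pw\|^2=s^2\|w\|^2,
$$

with equality at $w=y$. $\square$

### A.2 CONVERGENCE

*Proof of Theorem 5.3.* The matrices $B_0,\dots,B_r$ and $G_t-\widehat G_t=(I-\widehat P^U_t)G_t(I-\widehat P^V_t)$ occupy disjoint entries in orthonormal bases extending $(\hat u_{t,k})_k$ and $(\hat v_{t,k})_k$. So they are mutually orthogonal, and they sum to $G_t$. Smoothness and $L\eta d_{t,k}\le1$ give

$$
\mathcal L(W_{t+1})-\mathcal L(W_t)\le-\eta\sum_{k=0}^rd_{t,k}\Big(1-\frac{L\eta d_{t,k}}2\Big)\|B_k\|_F^2\le-\frac{\eta d_-}{2}\|\widehat G_t\|_F^2 .
$$

The first inequality of Theorem 5.2, which needs no separation hypothesis, gives

$$
\|\widehat G_t\|_F^2=\|G_t\|_F^2-\|G_t-\widehat G_t\|_F^2\ge\big[1-(e^U_te^V_t)^2\big]\|G_t\|_F^2. \qquad\square
$$

## B ADDITIONAL RESULTS

### B.1 THE NOISE CONDITION CANNOT BE OMITTED

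Take $p=q=2$, $r=1$ and $\kappa_U=\kappa_V=0$. Let $\alpha=0.1$, $g=(1,0)^\top$ and $w=(1,\alpha)^\top$. Set $Y=(g+\sigma w)(g+\sigma'w)^\top$ for independent fair signs $\sigma,\sigma'$, and consider a batch containing each of the four outcomes once. Then

$$
G=gg^\top,\qquad A^U=A^V=2S,\qquad S=gg^\top+ww^\top=\begin{pmatrix}2&\alpha\\ \alpha&\alpha^2\end{pmatrix}.
$$

On both sides, $\Delta=2(2-\alpha^2)=3.98$.

For unit vectors $u,v$ we have $J(uu^\top,vv^\top)=\text{const}-4(u^\top Su)(v^\top Sv)$. Both estimated subspaces are therefore spanned by the top eigenvector $(\cos\theta,\sin\theta)^\top$ of $S$. Its eigenvalue satisfies $2\le\lambda\le\operatorname{tr}S=2+\alpha^2$. Thus $\widehat A=\lambda S$ and $\xi=(\lambda-2)\lambda\le0.0201<\Delta/2$, so the original smallness condition holds.

The second row of the eigenvalue equation gives $\tan\theta=\alpha/(\lambda-\alpha^2)\ge1/20$. Hence

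$$
\frac{\|G-\widehat G\|_F}{\|G\|_F}=\sin^2\theta\ge\frac1{401}>1.1\times10^{-4}>\frac{4\xi^2}{\Delta^2},
$$

and the coverage bound fails.

### B.2 GENERAL NOISE AND INEXACT MINIMIZATION

**Proposition B.1.** *Assume only item 1 of Assumption 5.1, and use the notation of Appendix A.1. Put $\omega=\|(I-P)\Omega P\|_2$, $\varepsilon=\xi+\bar\kappa(e_{t-1}+\delta)$ and $\gamma=\Delta+\bar\kappa$. If $\gamma>0$ and $J(\widehat P^U,\widehat P^V)\le\min_QJ(Q,\widehat P^V)+n\zeta$, then*

$$
e\le\frac{2(\varepsilon+\omega)}{\gamma}+\sqrt{\frac\zeta\gamma}.
$$

*Proof.* Equation A.1 now holds with $\zeta$ added on the right. The second line of Equation A.2 acquires the term $2ce\,x^\top Mz\le2e\omega$. Hence $\gamma e^2\le2(\varepsilon+\omega)e+\zeta$, and solving this quadratic inequality gives the claim. $\square$

The same bound holds for $V$. In particular, without item 2, Theorem 5.2 remains true once each $\xi_t$ is replaced by $\xi_t+\omega_t$.
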